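# The sharp price of building confidence bands from histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The narrowest honest confidence band centred at an average of histogram regression estimators is determined, up to a factor $1+o(1)$ in its radius, for Hölder regularity $\alpha\le1$ and every dimension $p$. The partitions are arbitrary, provided they do not use the responses. The radius exceeds the minimax radius by a factor of at most $\sqrt{32/27}$, and this constant is sharp. As $p\to\infty$, the best average of $\mu^p$ histograms loses the factor $\max\{2/\mu^2,32/27\}^{\alpha/2}$. The cases with no loss are also identified.

## 1 Introduction

We study honest uniform confidence bands in the model $Y=m(X)+\varepsilon$, where $X$ has dimension $p$ and $m$ is Hölder continuous of order $\alpha\le 1$. Neumeyer et al. (2025a) obtained such bands from histograms on very general partitions. They stress that the partition matters in practice and that histograms are the components of random forests. However, all their admissible partitions give the same rate. We therefore ask how narrow the band can become if one may choose the partitions freely and average as many histograms as one likes.

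The benchmark is the exact minimax constant for the uniform loss, due to Korostelev (1993) and Donoho (1994). Bertin (2004) and Gaïffas (2007) have treated random designs. Bands for partitioning estimators were studied by Cattaneo et al. (2020), and bands for centred purely random forests by Neumeyer et al. (2025b), who also attain the optimal uniform rate. Arlot and Genuer (2014) and Mourtada et al. (2020) have shown that averaging improves rates for smoother functions. Constants have been compared for particular schemes under integrated squared error, see Scott (1985) for shifted grids and Scott (1988) for planar bin shapes.

Random partitions are known to produce positive definite kernels, see Breiman (2000) and Davies and Ghahramani (2014). On the line they produce every kernel of Pólya type, as used by Rahimi and Recht (2007). Positive definiteness of the optimal kernel $(1-|z|^\alpha)_+$ is a case of the Kuttner–Golubov problem, see Golubov (1981) and Gneiting et al. (2001). Pasenchenko (1996) established it in the plane for $\alpha=1/2$. We are not aware of a result that optimizes the constant over all partitions or over all their averages.

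We reduce this optimization to a convex problem over mixtures of the laws of $U-U'$, with $U,U'$ independent and identically distributed. The resulting loss against the minimax radius is always below $8.9\%$, and we find its exact limit in high dimension. We also find the limiting loss for any given number of partitions and for axis-parallel cells. The main obstruction is a measure version of Jung's theorem. It expresses that all points of a cell share the same observations, so most of them lie far from the centre of their averaging region.

Section 2 states the results and Section 3 explains the method. Section 4 gives numerical values, Section 5 concludes, and Section 6 contains the proofs.

## 2 Averaged histograms and confidence bands

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$. Here $X$ is uniform on $\mathcal X=[0,1]^p$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. For $\alpha\in(0,1]$, the class $\mathcal H^\alpha(C_H)$ consists of the functions bounded by $C_H$ with $|m(x)-m(y)|\le C_H|x-y|^\alpha$, where $|\cdot|$ is the Euclidean norm.

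To exclude boundary effects, bands are formed on a fixed closed cube $I\subset(0,1)^p$. Fix $\beta\in(0,1)$. The honest radius of an estimator and the minimax radius are
$$
r_n(\tilde m)=\inf\Big\{r:\inf_{m\in\mathcal H^\alpha(C_H)}\mathbb P\big(\sup_{I}|\tilde m-m|\le r\big)\ge1-\beta\Big\},\qquad r_n^*=\inf_{\tilde m}r_n(\tilde m).
$$

Take $M$ finite Borel partitions of $\mathcal X$ and weights $w_j\ge0$ summing to one. Let $A_j(x)$ be the cell of the $j$-th partition containing $x$, and let $N(A)$ count the covariates in $A$. With $0/0=0$, the *averaged histogram* is
$$
\hat m(x)=\sum_{l=1}^nW_l(x)Y_l,\qquad W_l(x)=\sum_{j=1}^Mw_j\frac{\mathbb I\{X_l\in A_j(x)\}}{N(A_j(x))}.
$$

**Assumption 2.1.** The number $M$, the weights and the partitions may depend on $n$, on the covariates and on a random element $\Theta$ independent of the sample. They do not depend on the responses.

This assumption is in force throughout. It places no restriction on the sizes or shapes of the cells. If there is no dependence on the covariates either, we call $\hat m$ *purely random*. This includes deterministic partitions.

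Suppose that $W(x)=(W_l(x))_l$ takes at most $\Delta$ values on $I$ and that no cell meeting $I$ is empty. As in Neumeyer et al. (2025a), let $c_\Delta(\beta)$ be the $(1-\beta)$-quantile of the largest modulus of $\Delta$ independent standard normal variables. By Šidák's inequality, the band
$$
\mathcal C_n(x)=\hat m(x)\pm\Big(C_H\sum_lW_l(x)|X_l-x|^\alpha+c_\Delta(\beta)\,\sigma|W(x)|\Big)\tag{1}
$$
has conditional coverage at least $1-\beta$. All our upper bounds come from this explicit band.

Put
$$
h=\Big(\frac{2p\sigma^2\log n}{(2\alpha+p)C_H^2\,n}\Big)^{1/(2\alpha+p)},\qquad \psi_n=C_Hh^\alpha\sim\sigma\sqrt{\frac{2\log h^{-p}}{nh^p}}.
$$
For a probability density $K$ on $\mathbb R^p$ define
$$
J(K)=\int|z|^\alpha K(z)\,dz+\|K\|_2 .
$$
Let $\phi_t(z)=(t-|z|^\alpha)_+$, and let $J^*$ solve $\|\phi_{J^*}\|_2=1$. The Cauchy–Schwarz inequality gives $J(K)\ge\int(|z|^\alpha+\phi_{J^*})K\ge J^*$. Equality holds only for the density $K^*$ proportional to $\phi_{J^*}$. In our model the Korostelev–Donoho theorem reads
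$$
r_n^*\sim J^*\psi_n.\tag{2}
$$
Its standard proof is recalled in Section 6.5.

The *loss* of a class of averaged histograms is the infimum of $r_n(\hat m)/r_n^*$ over the class. A *difference law* is the law of $U-U'$ for i.i.d. vectors $U,U'$ in $\mathbb R^p$. Let $\mathcal K$ be the set of probability densities that are weak limits of finite mixtures of difference laws. These are the translation-invariant analogues of completely positive matrices.

**Theorem 2.2.** *As $n\to\infty$, the loss of the class of all averaged histograms converges to*
$$
\ell(p,\alpha)=\min_{K\in\mathcal K}J(K)/J^*.
$$
*Any larger value is achieved with a fixed number of deterministic partitions, whose cells meeting $I$ have equal volume of order $h^p$ and diameter $\mathcal O(h)$.*

The next theorem is our main result. We say that a class has *limiting loss* $c$ if the lower and upper limits of its loss, as $n\to\infty$, both tend to $c$ as $p\to\infty$ with $\alpha$ fixed.

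**Theorem 2.3.**

1. *For all $p$ and $\alpha$ we have $\ell(p,\alpha)\le\sqrt{32/27}$. Moreover,*
$$\lim_{p\to\infty}\ell(p,\alpha)=(32/27)^{\alpha/2}.$$
2. *Let $M_p^{1/p}\to\mu\in[1,\infty]$. Averages of at most $M_p$ histograms have limiting loss*
$$\max\{2/\mu^2,\ 32/27\}^{\alpha/2}.$$
*It is attained by translates of a single lattice Voronoi partition.*
3. *Purely random averaged histograms whose cells are axis-parallel boxes have limiting loss $(4\pi e/27)^{\alpha/2}$. It is attained by translates of a cubic grid.*

Thus the best single histogram has limiting loss $2^{\alpha/2}$, and subexponentially many histograms do no better. The full benefit of averaging is reached at $(3\sqrt3/4)^{p+o(p)}$ partitions. Part 3 bounds the performance of Mondrian and centred forests whose trees are fitted to the whole sample.

In low dimension the loss can vanish.

**Theorem 2.4.** *We have $\ell(p,\alpha)=1$ if and only if $p=1$, or $p=2$ and $\alpha\le1/2$. For purely random averaged histograms with convex cells, the loss tends to one if $p=1$, and its lower limit exceeds one if $p\ge2$.*

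The simulation of Neumeyer et al. (2025a) happens to lie at the critical point $(p,\alpha)=(2,1/2)$. There, their allowance for nonconvex cells is what lets a purely random average attain the minimax constant.

## 3 Proof strategy

Define the rescaled bias bound and standard deviation
$$
b(x)=\sum_lW_l(x)\Big|\frac{X_l-x}{h}\Big|^\alpha,\qquad v(x)=\sqrt{nh^p}\,|W(x)|.
$$
Suppose that $\Delta\le h^{-p+o(1)}$ and that (1) applies with probability tending to one. Using (1) with $\beta/2$ in place of $\beta$, and $c_\Delta(\beta/2)\sim\sqrt{2\log\Delta}$, we get
$$
\sup_I(b+v)\le\rho+o_{\mathbb P}(1)\quad\Longrightarrow\quad\limsup_n r_n(\hat m)/\psi_n\le\rho.\tag{3}
$$
This yields the tool for all upper bounds.

**Proposition 3.1.** *Fix weights $w_j$ and finitely many Borel partitions of $\mathbb R^p$, with cell diameters bounded above and cell volumes bounded away from zero. Put*
$$
K_x(z)=\sum_jw_j\frac{\mathbb I\{x+z\in A_j(x)\}}{\operatorname{vol}A_j(x)}.
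$$
*Scale the partitions by $h$ and restrict them to $\mathcal X$. Then $\limsup_n r_n(\hat m)/\psi_n\le\sup_xJ(K_x)$.*

For the converse we evaluate $\hat m$ only at the covariates. The matrix $(W_l(X_i))_{i,l}$ is symmetric and doubly stochastic for any partitions, and this replaces all regularity conditions on the cells. For $d>0$ and an integer $k\ge2$ write
$$
s=s(d,k)=\frac{k}{k-1}\,\frac d{\sqrt2}.
$$
Let $\omega_p$ be the volume of the unit ball.

**Proposition 3.2.** *Let averaged histograms satisfy $r_n(\hat m)\le(\rho+o(1))\psi_n$ along a subsequence. Then there are $K\in\mathcal K$ and numbers $B,V$ with the following properties.*

*(a) $\int|z|^\alpha K\le B$, $\|K\|_2\le V$ and $B+V\le\rho$.*

*(b) If at most $M$ partitions are used, then for all $d,k$, with $q=\int_{|z|\le d}K$,*
$$V^2\ge q^{k^2}/(4kM\omega_ps^p).$$

*(c) If $\hat m$ is purely random with convex cells, then $K$ is a weak limit of finite mixtures of $\delta_0$ and difference laws of uniform distributions on bounded convex sets. The same holds with axis-parallel boxes in place of convex sets.*

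The geometric input is the next lemma. Its proof combines the variance identity behind Jung's theorem with the counting argument of Kővári, Sós and Turán. Let $\gamma_p=\mathbb P(\theta_1\ge1/3)$ for $\theta$ uniform on the unit sphere. Since $\theta_1$ has density proportional to $(1-t^2)^{(p-3)/2}$, we have $\gamma_p^{2/p}\to8/9$.

**Lemma 3.3.** *Let $U,U'$ be i.i.d. in $\mathbb R^p$ and $q=\mathbb P(|U-U'|\le d)$. Then some closed ball of radius $s(d,k)$ contains $U$ with probability at least $q^{k^2}/(2k)$. Moreover, for all $\lambda>0$,*
$$
\mathbb E\,e^{-\lambda|U-U'|^2}\ge\frac{q^{2k^2}}{4k^2}\,\gamma_p\,e^{-4\lambda s^2/3}.\tag{4}
$$

Finally we optimize the scale. Put $Q(B,V)=\omega_pB^{p/\alpha}V^2$, and let $Q^*$ be its value at $B=\int|z|^\alpha K^*$, $V=\|K^*\|_2$. By homogeneity,
$$
\min_{t>0}\,(t^\alpha B+t^{-p/2}V)=J^*\big(Q(B,V)/Q^*\big)^{\alpha/(p+2\alpha)}.\tag{5}
$$
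Integration in polar coordinates gives, with $y=\alpha/p$,
$$
Q^*=\Big(\frac p{p+2\alpha}\Big)^{p/\alpha}\frac{2(p+\alpha)}{p+2\alpha}=2(1+y)^{-1/y}\Big(1+\frac y{1+y}\Big)^{-(1+y)/y}\in[2e^{-2},2].\tag{6}
$$
So a limiting loss of $c^{\alpha/2}$ corresponds to $Q^{2/p}\to c$.

## 4 Numerical illustration

Consider a single cubic grid of edge length $th$. Proposition 3.1 bounds its honest radius by $(t^\alpha\mathbb E|U|^\alpha+t^{-p/2}+o(1))\psi_n$, with $U$ uniform on $[0,1]^p$. Step 1 of Section 6.4, applied to the covariates near the vertices, shows that this is exact.

The table evaluates (5) for $\alpha=1$. The upper bounds use the kernels of Section 6.2, and no simulation is involved.

| Loss | $p=1$ | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|---|
| One cubic grid, best $t$ | 1.310 | 1.488 | 1.608 | $\sqrt{2\pi e/3}\approx2.386$ |
| Best average | 1 | $\le1.002$ | $\le1.028$ | $\sqrt{32/27}\approx1.089$ |

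Between the two limits lie $1.414$ for the best single partition and $1.125$ for purely random averages with boxes. A loss $\ell$ is compensated by multiplying the sample size by $\ell^{(2\alpha+p)/\alpha}$. For $p=3$ this factor is about $10.7$ for the cubic grid and below $1.15$ for the best average.

## 5 Conclusion

Without any use of the responses, averaging brings histogram bands within $8.9\%$ of the minimax radius. In high dimension this requires exponentially many partitions, and the remaining loss cannot be removed.

The results concern Gaussian noise, a uniform design and the limit in which $n$ grows before $p$. They do not cover subsampled trees or splits chosen from the responses. We have not identified the best single partition in a fixed dimension $p\ge2$.

## 6 Proofs

Throughout, $T(z)=\prod_{i=1}^p(1-|z_i|)_+$. We use one elementary fact from Scott (1985). Average the $G^p$ translates of a cubic grid of edge length $t$ by multiples of $t/G$. Then $K_x$ is supported in $[-t,t]^p$ and converges to $t^{-p}T(\cdot/t)$ as $G\to\infty$, uniformly in $x$ and $z$.

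### 6.1 Proof of Theorem 2.2

Given $K\in\mathcal K$ with $J(K)<\infty$, we construct partitions for which $\sup_xJ(K_x)$ exceeds $J(K)$ by arbitrarily little. Together with (2) and Propositions 3.1 and 3.2(a), this proves the theorem, including attainment of the minimum.

*Discretization.* For $\delta>0$ and $R\in\mathbb N$ define
$$
g(u)=T(u/R)\int T(z/\delta-u)K(z)\,dz,\qquad u\in\mathbb Z^p.
$$
We claim that $g$ lies in the convex cone generated by the difference laws of distributions on $\{1,\dots,R\}^p$. This cone is finite-dimensional and has a compact base, so it is closed. It therefore suffices to check the claim with one difference law in place of $K(z)\,dz$.

Round $U,U'$ to $\lfloor U/\delta+\zeta\rfloor$ and $\lfloor U'/\delta+\zeta\rfloor$, with a common $\zeta$ uniform on $[0,1)^p$. Given $U-U'=z$, the rounded difference equals $u$ with probability $T(z/\delta-u)$. Retain the pair only if both points fall in one block of a uniformly shifted tiling of $\mathbb Z^p$ by cubes of side $R$. This has probability $T(u/R)$. Given the shifts and the block, the two points are i.i.d., which proves the claim.

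We have $\sum_ug(u)\to1$ as $R\to\infty$. Since $\sum_uT(\cdot-u)=1$, the Cauchy–Schwarz inequality and subadditivity of $t^\alpha$ give
$$
\sum_ug(u)^2\le\delta^p\|K\|_2^2,\qquad\sum_u|\delta u|^\alpha g(u)\le\int|z|^\alpha K+(\sqrt p\,\delta)^\alpha.
$$
Fix $\epsilon>0$. Choose $\delta$ small and then $R$ large, normalize $g$, and approximate its finitely many generating distributions by rational ones. We obtain a finite mixture $\tilde g$ of laws
$$
N^{-2}\sum_{a,b=1}^N\delta_{z_b-z_a},\qquad z_1,\dots,z_N\in\{1,\dots,R\}^p,
$$
such that
$$
\sum_u|\delta u|^\alpha\tilde g(u)+(\sqrt p\,\delta)^\alpha+\delta^{-p/2}\|\tilde g\|_{\ell^2}\le J(K)+\epsilon .
$$
By repeating points, we can make $N$ as large as we wish without changing $\tilde g$.

*The partitions.* Fix one list $z_1,\dots,z_N$. Cut each cube $C_u=\delta(u+[0,1)^p)$ into $N$ equal slabs $C_{u,1},\dots,C_{u,N}$. Let $(\tau_u)_{u\in\mathbb Z^p}$ be permutations of $\{1,\dots,N\}$, with period $R$ in every coordinate of $u$. The sets
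$$
A_u=\bigcup_{a=1}^NC_{u+z_a,\;\tau_{u+z_a}(a)},\qquad u\in\mathbb Z^p,
$$
partition $\mathbb R^p$. Indeed, $C_{u',c}$ belongs only to $A_{u'-z_a}$ with $a=\tau_{u'}^{-1}(c)$. Each cell has volume $\delta^p$ and diameter at most $\sqrt p\,R\delta$. Average uniformly over the finitely many families $(\tau_u)$, and then over the lists with their mixture weights.

Let $x\in C_{u',c}$. Its index $a$ is uniform, so $K_x(\cdot-x)$ gives mass $\tilde g(u)$ to $C_{u'+u}$. Given $a$, consider the slab with index $b\ne a$ in the cell of $x$. It is uniform among the $N$ slabs of its cube if $z_b\ne z_a$, and among the other $N-1$ slabs if $z_b=z_a$. Therefore
$$
K_x(\cdot-x)\le\frac N{N-1}\,\delta^{-p}\sum_u\tilde g(u)\mathbb I_{C_{u'+u}}+\delta^{-p}\mathbb I_{C_{u',c}}.
$$
The last term has $L^2$-norm $(N\delta^p)^{-1/2}$. Hence $\sup_xJ(K_x)\le J(K)+2\epsilon$ for large $N$. ∎

### 6.2 Proof of Theorem 2.3

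*Lower bounds in parts 1 and 2.* Apply Proposition 3.2 with $\rho/J^*$ equal to the lower limit of the loss. By (5) and (6), it suffices to bound $Q(B,V)^{2/p}$ from below.

Fix $\epsilon>0$ and $k\ge2$, and put $d^\alpha=(1+\epsilon)B$. Markov's inequality gives $q=\int_{|z|\le d}K\ge\epsilon/(1+\epsilon)$. Also,
$$
Q(B,V)^{2/p}=(1+\epsilon)^{-2/\alpha}(1-1/k)^2\cdot2s^2(\omega_pV^2)^{2/p}.
$$
Inequality (4) extends to mixtures by Jensen's inequality, and then to their weak limit $K$. Take $\lambda=3p/(16s^2)$ and use $\int e^{-\lambda|z|^2}K\le V(\pi/2\lambda)^{p/4}$. This yields
$$
V\ge\frac{q^{2k^2}}{4k^2}\,\gamma_p\Big(\frac{3p}{8\pi es^2}\Big)^{p/4}.
$$
Since $\omega_p^{2/p}\sim2\pi e/p$, we obtain, as $p\to\infty$,
$$
2s^2(\omega_pV^2)^{2/p}\ge2\Big(\frac89\Big)^2\frac34-o(1)=\frac{32}{27}-o(1).
$$
With at most $M_p$ partitions, Proposition 3.2(b) bounds the same quantity from below by $2/\mu^2-o(1)$. Now let $\epsilon\to0$ and $k\to\infty$.

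*Upper bounds for the limits in parts 1 and 2.* By Rogers (1959), there are lattices in $\mathbb R^p$ with covering radius one whose Voronoi cell $A$ satisfies $\vartheta:=\omega_p/\operatorname{vol}A=e^{o(p)}$. Break ties between nearest lattice points lexicographically. Take $M=\min(M_p,2^p)$ independent uniform translates of the Voronoi partition, with equal weights.

Let $c_j(x)$ be the centre of $A_j(x)$, and let $f_{x,j}$ be the uniform density on $A_j(x)-x$. Up to its boundary, $A$ is symmetric, and it lies in the unit ball. Hence $\int|z|^2f_{x,j}\le2$, and $\int|z|^\alpha K_x\le2^{\alpha/2}$ for every $x$.

The mean $\bar K=\mathbb Ef_{x,j}$ is the difference density of the uniform law on $A$. Two unit balls with centres at distance $|z|\le2$ intersect within a ball of radius $(1-|z|^2/4)^{1/2}$. Thus $\bar K(z)\le\vartheta^2\omega_p^{-1}(1-|z|^2/4)_+^{p/2}$, and
$$
\omega_p\|\bar K\|_2^2\le\vartheta^4p\int_0^2t^{p-1}(1-t^2/4)^p\,dt\le2p\,\vartheta^4(16/27)^{(p-1)/2}.
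$$

To control $K_x-\bar K$, periodicity allows us to restrict to $x\in A$. A cell meeting $A$ lies in the closure of $3A$. So $c_j(x)$ has at most $3^p$ possible values and is determined by the signs of at most $9^p$ affine functions. Any $H$ affine functions on $\mathbb R^p$ have at most $(2H+1)^p$ sign patterns. The number $L$ of tuples $(c_j(x))_j$ therefore satisfies $\log L=\mathcal O(p^2)$.

For independent random signs $\chi_j$, the norm $\|\sum_j\chi_jf_{x,j}\|_2$ depends on $x$ only through this tuple. Given the translates, its mean is at most $(M/\operatorname{vol}A)^{1/2}$. By bounded differences, it is sub-Gaussian with variance factor $M/\operatorname{vol}A$. Symmetrization and the maximal inequality now give
$$
\mathbb E\sup_x\|K_x-\bar K\|_2=\mathcal O\big(p\,(M\operatorname{vol}A)^{-1/2}\big).
$$
Hence some choice of translates satisfies
$$
Q\Big(2^{\alpha/2},\sup_x\|K_x\|_2\Big)\le e^{o(p)}\,2^{p/2}\big((16/27)^{p/2}+1/M\big).
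$$
Rescale according to (5) and apply Proposition 3.1.

*The bound for every $p$.* For $K\in\mathcal K$ put
$$D_p=\frac{e^2}2\,\omega_p\Big(\int|z|K\Big)^p\|K\|_2^2.$$
By Jensen's inequality, (5) and (6), we have $1\le\ell(p,\alpha)\le D_p^{\alpha/(p+2\alpha)}\le D_p^{1/(p+2)}$. So it suffices to find $K$ with $D_p\le(32/27)^{(p+2)/2}$.

Theorem 2.4 covers $p=1$. For $p=2$, Section 6.3 shows that the density proportional to $(1-|z|^{1/2})_+$ belongs to $\mathcal K$. It gives
$$D_2=\frac{e^2}2\cdot\frac53\Big(\frac{10}{21}\Big)^2<1.40<(32/27)^2.$$

For $p\ge3$ take the difference law of the uniform distribution on a sphere of diameter one. Then $|U-U'|^2$ has the $\mathrm{Beta}(\frac{p-1}2,\frac{p-1}2)$ law. With $\nu=p/2-1$ and the beta function $\mathrm B$, this gives
$$
\omega_p\|K\|_2^2=\frac{2\,\mathrm B(\nu,2\nu)}{p\,\mathrm B(\nu+\frac12,\nu+\frac12)^2}.
$$
For $p=3$ we have $\int|z|K=2/3$, so $D_3=16e^2/81<1.46<(32/27)^{5/2}$.

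For $p\ge4$ let $\bar D_p\ge D_p$ be obtained by replacing $\int|z|K$ by its upper bound $2^{-1/2}$. Then $\bar D_4=2e^2/\pi^2<1.50$ and $\bar D_5<1.44$, both below $(32/27)^3$. Finally,
$$
\frac{\bar D_{p+2}}{\bar D_p}=\frac{32}{27}\cdot\frac{\nu(\nu+1)}{(\nu+\frac13)(\nu+\frac23)}\cdot\frac{(\nu+1)^2}{(\nu+\frac12)(\nu+2)}\le\frac{32}{27},
$$
and induction completes part 1.

*Part 3.* We have $\int|z|^2T=p/6$ and $\|T\|_2^2=(2/3)^p$. Shifted cubic grids therefore give $Q^{2/p}\le4\pi e/27+o(1)$.

For the converse, let $\zeta$ have density $(1-|\cdot|)_+$ on $\mathbb R$ and put $f(t)=\mathbb E(1-t|\zeta|)_+$. Then $f(t)=1-t/3$ for $t\le1$, and $f(t)=(3t-1)/(3t^2)$ for $t\ge1$. On these two ranges the derivative of $\log f(t)+t^2/4$ equals
$$
\frac{(t-1)(2-t)}{2(3-t)}\qquad\text{and}\qquad\frac{(t-1)(3t^2+2t-4)}{2t(3t-1)}.
$$
Its minimum is thus at $t=1$, that is, $f(t)\ge\frac23e^{(1-t^2)/4}$.

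As $\lambda\downarrow0$, the function $F_\lambda(t)=(\mathbb Ee^{-\lambda t^2\zeta^2})^{3/(2\lambda)}$ decreases to $e^{-t^2/4}$, uniformly on compact sets. Also $F_1(t)=\mathcal O(t^{-3/2})=o(f(t))$ as $t\to\infty$. So for each $\epsilon>0$ there is $\lambda\le1$ with
$$f(t)\ge\tfrac23e^{1/4-\epsilon}F_\lambda(t)\quad\text{for all }t\ge0.$$

The difference law of a box has independent coordinates distributed as $t_i\zeta$, where the $t_i$ are its side lengths. Multiply the last inequality over the coordinates, and use Jensen's inequality and Proposition 3.2(c). This gives
$$
\int TK\ge\big(\tfrac23e^{1/4-\epsilon}\big)^p\Big(\int e^{-\lambda|z|^2}K\Big)^{3/(2\lambda)}.
$$
Take $d$ and $q$ as in the first lower bound. Dilation leaves $Q$ unchanged, so we may assume $d^2=p/6$. The right-hand side is then at least $(2/3)^pe^{-\epsilon p}q^{3/(2\lambda)}$, while the left-hand side is at most $(2/3)^{p/2}V$. Hence
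$$Q^{2/p}\ge(1+\epsilon)^{-2/\alpha}e^{-4\epsilon}\,\frac{4\pi e}{27}-o(1),$$
and we let $\epsilon\to0$. ∎

### 6.3 Proof of Theorem 2.4

By Theorem 2.2, $\ell(p,\alpha)=1$ if and only if $K^*\in\mathcal K$. The set $\mathcal K$ is stable under dilations and scale mixtures.

*The line.* The function $K^*$ is convex on $[0,\infty)$. Its piecewise linear interpolants are finite positive combinations of dilates of $T$, as in Pólya's criterion. Averages of shifted interval partitions therefore approximate $K^*$ uniformly, and Proposition 3.1 applies.

*The plane with $\alpha\le1/2$.* Positive definiteness is not enough here, because we need nonnegative convolution factors. We use squares of Bessel functions, in the spirit of Gasper (1975).

A bounded radial random vector $Z$ in $\mathbb R^2$ has characteristic function
$$\sum_k(-|\xi|^2/4)^k\,\mathbb E|Z|^{2k}/(k!)^2.$$
Let $U$ have density proportional to $(1/4-|x|^2)^{-1/4}$ on $\{|x|<1/2\}$. Then $4|U|^2\sim\mathrm{Beta}(1,3/4)$, so $U$ has characteristic function ${}_0F_1(7/4;-|\xi|^2/16)$. The classical product formula ${}_0F_1(c;y)^2={}_1F_2(c-\frac12;c,2c-1;4y)$ gives, with rising factorials,
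$$
\mathbb E|U-U'|^{2k}=\frac{k!\,(5/4)_k}{(7/4)_k(5/2)_k}.
$$
If $Z$ has density proportional to $(1-|z|^{1/2})_+$, direct integration gives
$$\mathbb E|Z|^{2k}=\frac{k!\,(5/4)_k}{(2)_k(9/4)_k}.$$
By Gauss's summation theorem, the ratio $\mathbb E|Z|^{2k}/\mathbb E|U-U'|^{2k}$ is a constant multiple of
$$
\frac{\Gamma(k+\frac52)\Gamma(k+\frac74)}{\Gamma(k+\frac94)\Gamma(k+2)}={}_2F_1\big(\tfrac14,\tfrac12;k+\tfrac52;1\big)=1+\sum_{j\ge1}\frac{(\frac14)_j(\frac12)_j}{j!\,(j-1)!}\int_0^1t^{k+3/2}(1-t)^{j-1}dt.
$$
All coefficients are positive. The ratio is therefore $\mathbb ES^k$ for a random variable $S\in(0,1]$. Taking $S$ independent of $U,U'$, we conclude that
$$Z\overset d=\sqrt S\,(U-U').$$
This settles $\alpha=1/2$. For $\alpha<1/2$ the function $(1-y^{2\alpha})_+$ is convex in $y=|z|^{1/2}$. It is thus a positive mixture of the functions $(t-|z|^{1/2})_+$, and again $K^*\in\mathcal K$.

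*The remaining cases.* Here $(3-p)/2<\alpha$, and $K^*$ is known not to be positive definite. We recall the argument, which goes back to Schoenberg (1938).

Members of $\mathcal K$ have nonnegative Fourier transforms. If $K^*\in\mathcal K$, then $(1-|z|^\alpha)_+$ is the characteristic function of a radial vector $\Xi$. The truncation inequality gives $\mathbb P(|\Xi|>t)=\mathcal O(t^{-\alpha})$, so $\mathbb E(1+|\Xi|)^{(3-p)/2}<\infty$. Now $(1-r^\alpha)_+=\mathbb E\,\Omega_p(r|\Xi|)$, where $\Omega_p(t)=\mathbb Ee^{it\theta_1}$ satisfies $|\Omega_p'(t)|\lesssim(1+t)^{-(p-1)/2}$. By dominated convergence the right-hand side is differentiable at $r=1$, a contradiction.

*Convex cells in the plane.* Suppose the lower limit of the loss is one. Proposition 3.2 with $\rho=J^*$ gives $K=K^*$. After a dilation, the mixtures in part (c) converge to the law of a vector $Z$ with density proportional to $(1-|z|^\alpha)_+$. Fix $\epsilon\in(0,1/4)$. Let $D=U-U'$, with $U$ uniform on a convex set $C$ of area $a$ and diameter $d$.

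If $d>1+\epsilon$, shrink $C$ by the factor $\epsilon/8$ towards each end of a diameter. The two copies show that $\mathbb P(|D|\ge1+\epsilon/2)\ge(\epsilon/8)^4$. Since $|Z|\le1$, the total weight of such sets tends to zero.

For $d\le1+\epsilon$ we claim that, with an absolute constant,
$$
\mathbb P(|D|>1-\epsilon)\lesssim\epsilon^{3/2}\,\mathbb P(|D|\le\sqrt\epsilon).\tag{7}
$$
We may assume $d>1-\epsilon$. The set $C$ lies in a rectangle with sides $d$ and $2a/d$. Cover it by $\mathcal O(\epsilon^{-1/2}(1+a/\sqrt\epsilon))$ disjoint squares of diameter $\sqrt\epsilon$. The Cauchy–Schwarz inequality gives
$$\mathbb P(|D|\le\sqrt\epsilon)\gtrsim\sqrt\epsilon\,\min(1,\sqrt\epsilon/a).$$

The density of $D$ is $\operatorname{vol}(C\cap(C+z))/a^2$. Let $|z|>1-\epsilon$ and $y,y'\in C\cap(C+z)$. The parallelogram with vertices $y,y',y-z,y'-z$ lies in $C$. Its diagonals are at most $1+\epsilon$ and its area is at most $a$. So the component of $y-y'$ along $z$ is at most $2\epsilon$, and the orthogonal component is at most $2\min(\sqrt\epsilon,a)$. The density at $z$ is thus $\mathcal O(\epsilon\min(\sqrt\epsilon,a)/a^2)$.

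The relevant $z$ lie in $(C-C)\setminus\frac{1-\epsilon}{1+\epsilon}(C-C)$. This set has area $\mathcal O(\epsilon a)$, because $\operatorname{vol}(C-C)\le8a$. Hence $\mathbb P(|D|>1-\epsilon)\lesssim\epsilon^2\min(1,\sqrt\epsilon/a)$, which proves (7).

Inequality (7) also holds for $\delta_0$, so it passes to $Z$. For $Z$ its left-hand side is of order $\epsilon^2$ and its right-hand side is of order $\epsilon^{5/2}$. This is impossible for small $\epsilon$. ∎

### 6.4 Proof of Proposition 3.2

Split $\mathcal X$ into cubes of side $1/\lceil h^{-1}\log n\rceil$. Call the design *regular* if each cube contains its expected number of covariates up to a factor $1\pm1/\log n$. By Bernstein's inequality this has probability tending to one. On regular designs, every compactly supported Riemann integrable $\varphi$ satisfies
$$
\frac1{nh^p}\sum_l\varphi\Big(\frac{X_l-x}h\Big)\to\int\varphi\quad\text{uniformly in }x\in I.\tag{8}
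$$
Likewise, for fixed $s$ and large $n$, every ball of radius $sh$ contains at most $2nh^p\omega_ps^p$ covariates.

Write
$$W_{il}=W_l(X_i),\quad Z_{il}=\frac{X_l-X_i}h,\quad v_i=v(X_i),\quad b_i^R=\sum_lW_{il}(|Z_{il}|\wedge R)^\alpha.$$

**Step 1: bias and noise add up.** Fix $R,\epsilon>0$. Call $i$ *bad* if $X_i\in I$ and $b_i^R+v_i>\rho+\epsilon$. Condition on $\Theta$ and on a regular design with at least $\epsilon n$ bad indices. All estimates in this step are uniform over this conditioning. Let $\eta>0$ be small.

Since $W$ is doubly stochastic, $\sum_{i'}\langle W(X_i),W(X_{i'})\rangle=1$. For each $i$ there are thus only $\mathcal O(nh^p)$ indices $i'$ with
$$
nh^p\langle W(X_i),W(X_{i'})\rangle>\eta^3\qquad\text{or}\qquad|X_i-X_{i'}|\le2\eta h.
$$
Greedy selection gives a set $S$ of bad indices with $\#S\gtrsim h^{-p}$ that contains no such pair.

The regression function must be chosen independently of the design, so we draw it at random. Let $\Pi$ be an independent Poisson process on $\mathbb R^p$ of intensity $h^{-p}/\log n$, and put
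$$
m_\Pi=C_H\big(\operatorname{dist}(\cdot,\Pi)\wedge Rh\big)^\alpha.
$$
This function lies in $\mathcal H^\alpha(C_H)$ for large $n$.

Let $E_i$ be the event that $\Pi$ meets the ball of radius $\eta h$ around $X_i$. Let $F_i$ be the event that the $X_l$ within distance $Rh$ of a point of $\Pi$ outside this ball carry total weight $\sum_lW_{il}$ greater than $\eta$.

The events $E_i$, $i\in S$, are independent and have probability of order $1/\log n$. Each $F_i$ is independent of $E_i$, and $\mathbb P(F_i)\le\omega_pR^p/(\eta\log n)$. By the inequalities of Chebyshev and Markov, the set $S'\subset S$ on which $E_i\setminus F_i$ occurs has size $\gtrsim h^{-p}/\log n$ with probability tending to one. For $i\in S'$,
$$
\sum_lW_{il}m_\Pi(X_l)-m_\Pi(X_i)\ge\psi_n\big(b_i^R-2\eta^\alpha-\eta R^\alpha\big).
$$

Given $\Pi$, the variables $\xi_i=\sum_lW_{il}\varepsilon_l$ are centred Gaussian with variance $\sigma^2v_i^2/(nh^p)$. If $v_i<\eta$ for some $i\in S'$, then this $\xi_i$ is $o_{\mathbb P}(\psi_n)$. Otherwise all correlations within $S'$ are at most $\eta$. Slepian's comparison with equicorrelated variables then shows that, with probability tending to one, some $i\in S'$ has $\xi_i\ge(1-\eta)v_i\psi_n$.

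In both cases, with probability tending to one,
$$
\sup_I|\hat m-m_\Pi|\ge\psi_n\big((1-\eta)(\rho+\epsilon)-2\eta-2\eta^\alpha-\eta R^\alpha\big)>(\rho+\epsilon/2)\psi_n,
$$
provided $\eta$ is small enough. Honesty, averaged over $\Pi$, implies that there are fewer than $\epsilon n$ bad indices with probability at least $1-\beta-o(1)$.

**Step 2: the limit kernel.** By a diagonal argument we can fix $R_n\to\infty$ and a sequence of regular designs and values of $\Theta$ with the following property. All but $o(n)$ of the indices with $X_i\in I$ are *good*, meaning that $b_i^{R_n}+v_i\le\rho+o(1)$ uniformly. Define
$$
\kappa_n=\frac1{n\operatorname{vol}I}\sum_{X_i,X_l\in I}W_{il}\,\delta_{Z_{il}}=\sum_j\sum_A\lambda_{j,A}\,\mathrm{Law}(U_A-U_A'),\qquad\lambda_{j,A}=\frac{w_jN(A\cap I)^2}{N(A)\,n\operatorname{vol}I}.
$$
Here $A$ runs over the cells of the $j$-th partition with $N(A\cap I)>0$, and $U_A$ is uniform on the points $X_i/h$ with $X_i\in A\cap I$.

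A good index puts weight at most $(\rho+o(1))R^{-\alpha}$ on $|Z_{il}|>R$. Only $o(n)$ covariates lie within $Rh$ of $\partial I$. Hence $(\kappa_n)$ is tight and its total mass tends to one.

Along a subsequence, $\kappa_n$ converges weakly to a law $\kappa$, and the means of $b_i^{R_n}$ and $v_i$ over the good indices converge to numbers $B$ and $V$. Then $B+V\le\rho$, and truncation gives $\int|z|^\alpha d\kappa\le B$. For continuous $\varphi$ of compact support, the Cauchy–Schwarz inequality and (8) give
$$\sum_lW_{il}|\varphi(Z_{il})|\le v_i(\|\varphi\|_2+o(1)).$$
Thus $|\int\varphi\,d\kappa|\le V\|\varphi\|_2$. So $\kappa$ has a density $K\in\mathcal K$ with $\|K\|_2\le V$, which proves (a).

**Step 3: the number of partitions.** Put $q_A=\mathbb P(|U_A-U_A'|\le d)$. Lemma 3.3 and the bound on the number of covariates in a ball give
$$N(A\cap I)\,q_A^{k^2}\le4k\,nh^p\omega_ps^p.$$
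Write $A_j=A_j(X_i)$. Then $|W(X_i)|^2\ge\sum_jw_j^2/N(A_j)\ge M^{-1}\big(\sum_jw_jN(A_j)^{-1/2}\big)^2$. Consequently
$$
v_i\sqrt{4kM\omega_ps^p}\ge\sum_jw_j\frac{N(A_j\cap I)}{N(A_j)}\,q_{A_j}^{k^2/2}.
$$
The right-hand side is at most one, so its mean over the good indices is $\sum_{j,A}\lambda_{j,A}q_A^{k^2/2}+o(1)$. By Jensen's inequality this is at least $q^{k^2/2}-o(1)$, which proves (b).

**Step 4: purely random partitions.** Condition on $\Theta$ and let $\varphi$ be bounded. Adding one covariate to a cell $A$ changes $N(A)^{-1}\sum_{X_i,X_l\in A\cap I}\varphi(Z_{il})$ by at most $3\|\varphi\|_\infty$. By the Efron–Stein inequality, $\int\varphi\,d\kappa_n$ has conditional variance $\mathcal O(1/n)$.

Apply this to a countable convergence-determining family of functions $\varphi$. Since the events of Step 1 have probability bounded away from zero, we can choose the realizations in Step 2 so that $\mathbb E[\kappa_n\mid\Theta]$ also converges to $\kappa$. Given which covariates fall in $A\cap I$ and in $A\setminus I$, those in $A\cap I$ are independent and uniform. So $\mathbb E[\kappa_n\mid\Theta]$ is a finite positive combination of $\delta_0$ and the difference laws of the uniform distributions on $(A\cap I)/h$. This proves (c). ∎

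### 6.5 Auxiliary results

*Proof of Lemma 3.3.* Take i.i.d. copies $U_1,\dots,U_k,U_1',\dots,U_k'$. By two applications of Jensen's inequality, all $k^2$ distances $|U_i-U_j'|$ are at most $d$ with probability at least $q^{k^2}$. On this event,
$$
\frac1k\sum_i|U_i-\bar U|^2+\frac1k\sum_j|U_j'-\bar U'|^2\le\frac1{k^2}\sum_{i,j}|U_i-U_j'|^2\le d^2 .
$$
So one of the $2k$ points is within $d/\sqrt2$ of the mean of its group. By symmetry, $|U_1-\bar U|\le d/\sqrt2$ with probability at least $q^{k^2}/(2k)$. This event says that $U_1$ is within $s$ of the mean of $U_2,\dots,U_k$. Conditioning on that mean gives the ball.

Centre the ball at the origin, and let $P$ be the law of $U$ conditioned on it. The energy $\iint e^{-\lambda|x-y|^2}P(dx)P(dy)$ is rotation invariant. It is also convex in $P$, because the Gaussian kernel is positive definite. Averaging $P$ over rotations therefore does not increase it.

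Two independent points from the averaged law have the form $t\theta$ and $t'\theta'$, with $t,t'\le s$ and independent uniform directions. With probability $\gamma_p$ we have $\langle\theta,\theta'\rangle\ge1/3$. In that case
$$|t\theta-t'\theta'|^2\le t^2+t'^2-\tfrac23tt'\le\tfrac43s^2.$$
This proves (4). ∎

*Proof of Proposition 3.1.* Intersect the common refinement of the partitions with a grid of cubes of diameter $\eta$. Each cell consists of a bounded number of the resulting pieces $C$, and $\mathcal O(h^{-p})$ of the sets $hC$ meet $\mathcal X$.

By Bernstein's inequality, $N(hC)/(nh^p)=\operatorname{vol}C+o_{\mathbb P}(1)$ uniformly over $hC\subset\mathcal X$. For large $n$, the scaled cells meeting $I$ lie in $\mathcal X$. Thus, uniformly on $I$,
$$
v(x)=\|K_{x/h}\|_2+o_{\mathbb P}(1),\qquad b(x)\le\int|z|^\alpha K_{x/h}+\eta^\alpha+o_{\mathbb P}(1).
$$
Apply (3) and let $\eta\to0$. ∎

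*Proof of (2).* Take the Nadaraya–Watson estimator with kernel $K^*$ and bandwidth $h$, evaluated at the nearest node of a grid in $I$ of mesh $h/\log n$. The derivation of (3) applies to it, and (8) gives $b+v\to J^*$ uniformly.

Conversely, let $t<J^*$. Place order $h^{-p}$ bumps $\pm\psi_n\phi_t((\cdot-x_k)/h)$ with independent uniform signs and centres $x_k\in I$. If the spacing is a large multiple of $h$, their sum lies in $\mathcal H^\alpha(C_H)$ for large $n$.

Given a regular design, the signs pose independent Gaussian testing problems. Their Bayes errors are $\Phi(-a_k)$, where $a_k^2=(\|\phi_t\|_2^2+o(1))\,2\log h^{-p}$. Since $\|\phi_t\|_2<1$, the probability of recovering all signs tends to zero. An estimator with uniform error below $t\psi_n$ recovers them all. Hence $r_n^*\ge t\psi_n$ for large $n$. ∎

## References

- Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.
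- Bertin, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design. *J. Statist. Plann. Inference* 123.
- Breiman, L. (2000). Some infinity theory for predictor ensembles. Technical report, UC Berkeley.
- Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. *Ann. Statist.* 48.
- Davies, A. and Ghahramani, Z. (2014). The random forest kernel and other kernels for big data from random partitions. arXiv:1402.4293.
- Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.
- Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* 77.
- Gasper, G. (1975). Positive integrals of Bessel functions. *SIAM J. Math. Anal.* 6.
- Gneiting, T., Konis, K. and Richards, D. (2001). Experimental approaches to Kuttner's problem. *Experiment. Math.* 10.
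- Golubov, B. I. (1981). On Abel–Poisson type and Riesz means. *Anal. Math.* 7.
- Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.
- Mourtada, J., Gaïffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48.
- Neumeyer, N., Rabe, J. and Trabs, M. (2025a). Asymptotic confidence bands for the histogram regression estimator. arXiv:2508.12391.
- Neumeyer, N., Rabe, J. and Trabs, M. (2025b). Asymptotic confidence bands for centered purely random forests. arXiv:2511.13199.
- Pasenchenko, O. Yu. (1996). Sufficient conditions for the characteristic function of a two-dimensional isotropic distribution. *Theory Probab. Math. Statist.* 53.
- Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *Adv. Neural Inf. Process. Syst.* 20.
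- Rogers, C. A. (1959). Lattice coverings of space. *Mathematika* 6.
- Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.
- Scott, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.* 13.
- Scott, D. W. (1988). A note on choice of bivariate histogram bin shape. *J. Official Statist.* 4.
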